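# OVERLAP IN BRANCH AND BOUND FOR REVERSED GEOMETRIC PROGRAMS: THE COVERING DENSITY OF PRODUCTS OF SIMPLICES

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Every signomial program can be written as a reversed geometric program, in which some posynomials are required to be at least one [4]. The methods of Passy [11] and of Gochet and Smeers [6] attach a simplex to each such reversed constraint. A node of their search is a product of smaller homothetic copies of these simplices, which we call a cell. Cells overlap as soon as a constraint has three terms, and [6] closes by asking for subdivisions without overlap. One would like to know how much of the waste is due to the branching rule, and how much is forced by the shape of the cells.

We determine the forced part up to a subpolynomial factor. Let the reversed constraints have $T_1,\dots,T_r$ terms, and put $d=\sum(T_k-1)$ and $D=\sum(T_k-2)$. Comparing volumes shows that at least $\varepsilon^{-d}$ cells of mean size at most $\varepsilon$ are needed to cover the product of the simplices (section II gives the definitions). We prove that, for $0<\eta<1$ and $\varepsilon\le\eta/108$, every such covering has at least

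$$\kappa(\eta)\,D^{1-\eta}\,\varepsilon^{-d}$$

cells, where $\kappa(\eta)>0$ depends on $\eta$ only. For $D\ge2$ and $\varepsilon\to0$, a factor $O(D\ln D)$ is sufficient. On an explicit program this gives a lower bound valid for every branching rule that uses such cells.

In geometric terms, the translative covering density of a product of simplices is $D^{1+o(1)}$ as $D\to\infty$. The same proof shows that the $r$-th Cartesian power of a fixed polytope of dimension at least two without parallel facets has covering density $r^{1+o(1)}$.

Rogers [12] covered space by translates of any $n$-dimensional convex body with density $O(n\ln n)$. Specially constructed bodies attain this order [10]. Linear lower bounds are known for the ball [3] and, since recently, for a single simplex [13]. Slicing a covering shows that a product needs at least the density of its worst factor, which gives only $3/2$ for a product of triangles [7]. We know of no earlier lower bound that grows with the number of factors. Such growth cannot be taken for granted, since products of segments tile.

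Our proof starts from a random point and leaves each cell containing it through a nearby facet, an idea of Bukh and Chao [1]. In a product, a move out of one cell may enter another. We therefore choose all moves together by the lopsided local lemma [5], [9]. The main difficulty is to check its hypothesis when only the average multiplicity of the covering is known. Sliding along facets to count crossings of small depth is in the spirit of Clarkson and Shor [2].

## II. TRANSFORMATION INTO A COVERING PROBLEM

Write the reversed constraints as

$$\sum_{i\in[k]}u_i(t)\ge1,\qquad k=1,\dots,r.$$

The index sets $[k]$ are disjoint, $[k]$ has $T_k\ge2$ elements, and $I$ is their union. Put $d_k=T_k-1$ and

$$\Delta=\Big\{u\ge0:\ \sum_{i\in[k]}u_i=1\text{ for all }k\Big\}.$$

For $a\ge0$ the **cell** $Q(a)$ is $\{u\in\Delta:u\ge a\}$. If it is nonempty, its $k$-th factor is homothetic to that of $\Delta$ with ratio $\lambda_k=1-\sum_{i\in[k]}a_i$. Its **mean size** is $\lambda(a)=\sum d_k\lambda_k/d$, and it occupies the fraction $\prod\lambda_k^{d_k}\le\lambda(a)^d$ of $\Delta$.

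Let $N(\varepsilon)$ be the least number of cells of mean size at most $\varepsilon$ that cover $\Delta$. The ratios $\lambda_k$ may differ from cell to cell. For a convex body $P$, let $\vartheta(P)$ be the infimum of the densities of coverings of its affine hull by translates of $P$.

It is convenient to work in a wider setting. Let $H$ be an affine subspace of $\mathbb R^I$ with direction space $V$ and a translation invariant measure vol. For $a\in\mathbb R^I$ let $Q(a)=\{x\in H:x\ge a\}$, and suppose these sets are bounded. Let $A\subset\mathbb R^I$ be finite. For $w\ge0$ write $|w|=\sum w_i$.

**Assumption:** There are an integer $C\ge3$ and disjoint **groups** $G_1,\dots,G_n\subset I$, each of between 3 and $C$ indices and with union $G$, such that the following hold.

(A1) For each $c\in G_j$ there is $y^c\in V$, supported in $G_j$, with $y^c_c=0$ and $1/C\le|y^c_f|\le1$ for all other $f\in G_j$.

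(A2) Let $a\in A$ and $w\ge0$, and let $J\subset G$ contain at most two indices of each group. Then for all $\ell_i>0$,

$$\operatorname{vol}\{x\in Q(a-w):\ x_i-a_i+w_i<\ell_i\text{ for }i\in J\}\le e^{C|w|}\prod_{i\in J}(C\ell_i).$$

(A3) There are $v^j\in V$, supported in $G_j$ and with coordinates in $[-1,1]$, such that for all $a\in A$ and all real $t_j$,

$$\operatorname{vol}\Big(Q(a)\cap\big(Q(a)+\textstyle\sum t_jv^j\big)\Big)\le\exp\big(-\textstyle\sum|t_j|/C\big).$$

In particular $\operatorname{vol}Q(a)\le1$ for $a\in A$. Condition (A1) says that one can slide along a facet while crossing the other facets of its group. This is impossible for segments.

**Lemma 1:** Let $\varepsilon_1,\dots,\varepsilon_r>0$, and consider finitely many cells of $\Delta$, each satisfying $\sum d_k\lambda_k/\varepsilon_k\le d$. Substitute $x_i=d_ku_i/\varepsilon_k$ for $i\in[k]$, and give $\Delta$ the volume $\prod\varepsilon_k^{-d_k}$. Then the Assumption holds with $C=3$ and $n=\sum\lfloor T_k/3\rfloor\ge D/3$.

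**Proof:** Take $\lfloor T_k/3\rfloor$ disjoint triples in each $[k]$ as groups. Differences of two unit vectors serve as $y^c$ and $v^j$.

In the new coordinates, a nonempty $Q(a)$ is a product of simplices $\{z\ge0:\sum_{[k]}z_i=\gamma_k\}$, where $z=x-a$. The $k$-th factor has volume $(\gamma_k/d_k)^{d_k}$, and our cells have $\sum\gamma_k\le d$. On this factor, any $j\le d_k$ coordinates have joint density at most

$$\frac{d_k!}{(d_k-j)!}\,\frac{\gamma_k^{d_k-j}}{d_k^{d_k}}\le\Big(\frac{\gamma_k}{d_k}\Big)^{d_k-j}\le\exp(\gamma_k-d_k+j).$$

Replacing $a$ by $a-w$ raises $\sum\gamma_k$ by $|w|$, so multiplying over $k$ gives (A2). The intersection in (A3) is of the same form, with $\sum\gamma_k$ lowered by $\sum|t_j|$. This gives (A3). Q.E.D.

## III. THE CELLS NEAR A TYPICAL POINT

In this section and the next the Assumption is in force. Fix an integer $\alpha\ge13$ and put

$$K=n^{1/\alpha},\qquad\theta=nK^{-12},\qquad h=6C\ln n,\qquad\tau=h/n,$$

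$$s=K\tau,\qquad\rho=K^{-3},\qquad M=n^{3C^3},\qquad m=(3C^3+3)\alpha .$$

Thus $K^m=n^3M$. We take $n$ large in terms of $C$ and $\alpha$, so that constants and fixed powers of $h$ are small compared with $K$. A subset of $H$ is **negligible** if its volume is $o(\#A/\theta)$ as $n\to\infty$, uniformly in the data. A volume $O(\#A/n)$ is negligible.

Let $\omega_1,\dots,\omega_n$ be independent uniform signs and put $\xi=\frac\tau2\sum\omega_jv^j$. The points $x+\xi$ are the **test points** of $x\in H$. The **slack** of $a$ at $x$ is

$$z^a=x-a+\tfrac\tau2\mathbf 1_G,$$

and $L(x)=\{a\in A:z^a\ge0\}$. We have $x+\xi\in Q(a)$ exactly when $z^a\ge\zeta$, where $\zeta=\frac\tau2\mathbf 1_G-\xi$. The coordinates of $\zeta$ lie in $[0,\tau]$, and those in $G_j$ depend on $\omega_j$ alone. Hence only members of $L(x)$ can cover a test point.

The **weight** $p(a,x)$ is the probability that $x+\xi\in Q(a)$. Call $c\in G$ **near** for $a\in L(x)$ if $z^a_c<\tau$. On $L(x)$ the weight is a product of factors $0$, $\frac12$ or $1$, one for each group, and a group without near index contributes $1$. The weight is a nondecreasing function of the numbers $\min(z^a_i,\tau)$. Also $\int p(a,x)\,dx\le1$.

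A group is a **corner** of $a\in L(x)$ if it contains distinct indices $c,f$ with $z^a_c<s$ and $z^a_f<\rho$. The point $x$ is **ordinary** if $\#L(x)\le nM$ and every $a\in L(x)$ has

* fewer than $m$ corners,
* near indices in fewer than $K$ groups, and
* weight at most $1/K$.

**Lemma 2:** The points that are not ordinary form a negligible set.

**Proof:** Apply (A2) with $w=\frac\tau2\mathbf 1_G$, for which $e^{C|w|}\le M$. First, $\int\#L(x)\,dx\le M\,\#A$, so $\#L(x)>nM$ holds on a set of volume at most $\#A/n$.

Now fix $a$. It has at least $m$ corners on a set of volume at most

$$(C^2n)^mM(C^2s\rho)^m=M(C^4hK^{-2})^m\le n^{-3}.$$

It has near indices in at least $k=\lceil K\rceil$ groups on a set of volume at most

$$\binom nkM(C^2\tau)^k\le M(eC^2h/K)^k\le n^{-3}.$$

Applying (A3) to two independent copies of $\xi$ gives

$$\int p(a,x)^2dx\le\Big(\frac{1+e^{-\tau/C}}2\Big)^n\le e^{-h/(3C)}=n^{-2}.$$

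So $p(a,x)>1/K$ on a set of volume at most $K^2n^{-2}\le1/n$. Sum over $a$. Q.E.D.

The next lemma concerns axis-parallel boxes. It says that a point lying in few boxes is seldom close to many facets of one of them. Nothing is assumed about the total number of boxes.

**Lemma 3:** Let $0<12\delta\le s\le\rho$ and $Z\ge1$. Let $\Pi$ be a box with side lengths $\sigma_j>0$, and take a finite family of closed boxes, counted with multiplicity. Call a side short if its length is less than $\rho$, and long otherwise. Let $E$ be the set of $t\in\Pi$ lying in at most $Z$ of the boxes, one of which (a witness) satisfies:

(i) in at least $m$ directions, $t_j$ is at distance less than $\delta$ from an endpoint of its side;

(ii) in each direction where its side is short, $t_j$ is at distance at least $s$ from both endpoints.

Then, with bars denoting Lebesgue measure,

$$\frac{|E|}{|\Pi|}\le4s\sum_j\Big(\frac1\rho+\frac2{\sigma_j}\Big)+4Z\Big(\frac{24\delta}s\Big)^m .$$

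**Proof:** We may assume $8s\sum1/\sigma_j\le1$. Extend every long side by $s$ at both ends, one direction at a time. We follow the function $\min(\Phi,2Z)$, where $\Phi(t)$ is the current number of boxes containing $t$.

Fix a line in direction $j$. Consider the long intervals on it whose left endpoints lie in a given segment of length $\rho$, and let $F(t)$ count these endpoints up to $t$. Extending these intervals to the left adds $F(t+s)-F(t)$ to $\Phi(t)$. Where this amount is positive, $t$ precedes the right end of the segment, so that $\Phi(t)\ge F(t)$. By concavity, $\min(\Phi,2Z)$ increases by at most

$$\min(F(t+s),2Z)-\min(F(t),2Z),$$

whose integral is at most $2Zs$. At most $\sigma_j/\rho+2$ segments affect $\Pi$, and right endpoints are treated in the same way.

The mean of $\min(\Phi,2Z)$ over $\Pi$ therefore increases by at most $4Zs\sum(1/\rho+2/\sigma_j)$ in all. A point of $E$ lying in at least $2Z$ extended boxes gains at least $Z$. Such points are accounted for by the first term of the bound.

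Let $E'$ be the rest of $E$. For each $t\in E'$ fix a witness and $m$ directions as in (i). Take a randomly shifted grid of cubes of side $s$. Call $t$ central if it lies in the middle third of its cube in these $m$ directions. For some shift, the central points have measure at least $3^{-m}|E'|$.

If a cube contains $t^0\in E'$, then by (ii) the extension of the witness of any point of $E'$ in that cube contains $t^0$. So fewer than $2Z$ witnesses occur in the cube. Fix one. Suppose it has an endpoint in the middle half of the cube's side in exactly $\beta$ directions. In each of these it occupies at most $3/4$ of that side, and the $m$ directions of any central point that it witnesses are among them. These central points thus fill at most the fraction

$$\binom\beta m\Big(\frac{2\delta}s\Big)^m\Big(\frac34\Big)^{\beta-m}\le\Big(\frac{8\delta}s\Big)^m$$

of the cube. The cubes meeting $\Pi$ have total measure at most $\prod(\sigma_j+2s)\le2|\Pi|$. Hence $|E'|\le4Z(24\delta/s)^m|\Pi|$. Q.E.D.

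Let $a,b\in L(x)$. A group is an **$\ell$-clash** of the ordered pair $(a,b)$ if it contains distinct indices $c,f$ with $z^a_c<\tau$ and $z^b_f<\ell$. Call $b$ **$\ell$-exceptional** at $x$ if $(a,b)$ has at least $2m$ such clashes for some $a\in L(x)$.

**Lemma 4:** Let $b\in A$ and $\ell\ge\tau$. The integral of $p(b,x)$ over the ordinary points at which $b$ is $\ell$-exceptional is at most $K^5\ell$.

**Proof:** The weight is the average over $\omega$ of the indicator of $Q'=Q(b)-\xi$. So it suffices to fix $\omega$ and bound the volume of the set $F$ of such points in $Q'$. Write $\tilde z=x+\xi-b$ and note that $\tilde z\le z^b$.

Label each group $G_j$ independently and uniformly, either with one of its indices, written $f_j$, or with the word "idle". Let $R$ be the set of groups that are not idle and have $\tilde z_{f_j}<\ell$. Moving along the vectors $y^{f_j}$, $j\in R$, does not change $R$. Since their supports are disjoint, these motions divide $Q'$ into boxes $\Pi$. The side $\sigma_j$ is the length of the chord of $Q'$ in direction $y^{f_j}$, measured in multiples of that vector. In the affine hull of $\Pi$, each condition $a\in L(x)$ also defines a box.

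Let $x\in F$, and let $a$ have $2m$ clashes with $b$. Choose $m$ of them that are not corners of $a$. With probability at least $(C+1)^{-2m}$, each of these is labelled with its index $f$, and all corners of $a$ are idle.

In that case $x$ belongs to the set $E$ of Lemma 3, with $Z=nM$, $\delta=C\tau$ and witness $a$. Indeed, by (A1) each chosen clash puts an endpoint within distance less than $C\tau$, which gives (i). The distances to the two endpoints of a side are at least the slacks of $a$ at two distinct indices. A failure of (ii) would therefore make that group a corner.

It remains to integrate the bound of Lemma 3. By (A2), the set where $j\in R$ has volume at most $C\ell$. If moreover $x$ is within $\beta$ of the lower end of its chord, then $\tilde z_i\le\beta$ for another index $i\in G_j$. So (A2) also gives

$$\int_{Q'}\mathbf 1_{j\in R}\,\min(1,\beta/\sigma_j)\,dx\le C^3\ell\beta .$$

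Dividing by $\beta$ and letting $\beta\to0$, we get $\int_{Q'}\mathbf 1_{j\in R}\,\sigma_j^{-1}dx\le C^3\ell$. Averaging over the labels,

$$\operatorname{vol}F\le(C+1)^{2m}\Big[4sn\ell\Big(\frac C\rho+2C^3\Big)+4nM\Big(\frac{24C}K\Big)^m\Big].$$

Since $sn/\rho=hK^4$ and $nMK^{-m}=n^{-2}\le\ell$, this is at most $K^5\ell$. Q.E.D.

Put $\ell_\nu=K^\nu\tau$, and let $\bar\nu$ be the largest $\nu$ with $\ell_\nu\le\rho$. Then $1\le\bar\nu\le\alpha$. For $1\le\nu\le\bar\nu$ let $X_\nu(x)$ be the total weight of the $\ell_\nu$-exceptional members of $L(x)$. Let $X_{\bar\nu+1}(x)$ be the total weight of $L(x)$. Call $x$ **good** if it is ordinary and

$$X_\nu(x)\le\theta K^6\ell_\nu,\qquad\nu=1,\dots,\bar\nu+1.\tag{1}$$

The integral of $X_\nu$ over the ordinary points is at most $K^5\ell_\nu\,\#A$. This is Lemma 4 for $\nu\le\bar\nu$, and it follows from $\ell_{\bar\nu+1}>K^{-3}$ for the last index. By Markov's inequality and Lemma 2, the points that are not good form a negligible set.

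For $f\in G$, the **guards** of $f$ are the $b\in L(x)$ for which $f$ is near and the group of $f$ is not a corner. All other slacks of a guard in that group are at least $\rho$. A group is **blocked** for $a\in L(x)$ if it contains distinct indices $c,f$ such that $c$ is near for $a$ and the guards of $f$ have total weight greater than $K^{-2}$. Put $q=\alpha(6m^3+1)$.

**Lemma 5:** The good points at which some $a\in L(x)$ has at least $q$ blocked groups form a negligible set.

**Proof:** Let $x$ and $a$ be of this kind, and fix the indices $c_j,f_j$ in each blocked group. We first select $m$ groups whose guards behave independently.

The level of a guard $b$ is the largest $\nu\in\{1,\dots,\bar\nu\}$ for which $(a,b)$ has fewer than $3m$ $\ell_\nu$-clashes, or $0$ if there is no such $\nu$. By (1), the guards of level $0$ weigh at most $\theta K^6\ell_1=hK^{-5}$. So each $f_j$ has a level $\nu\ge1$ whose guards weigh at least $2K^{-3}$. Some $6m^3+1$ blocked groups share the same $\nu$.

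Choose a random $m$-subset $J$ of these groups. For $j\in J$, discard those level $\nu$ guards $b$ of $f_j$ for which another group of $J$ is an $\ell_\nu$-clash of $(a,b)$. Given $j\in J$, each guard is discarded with probability at most $3m(m-1)/(6m^3)<1/(2m)$. Hence for some $J$ every $j\in J$ keeps at least half its weight.

For each $j\in J$ we now have a set $\mathcal B_j(x)\subset L(x)$, of weight at least $K^{-3}$, whose members $b$ satisfy:

(a) $z^b_{f_j}<\tau$;

(b) $z^b_i\ge\ell_\nu$ for every index $i$ in the groups of $J$, except possibly $f_j$ and the indices $c_{j'}$, $j'\in J$;

(c) if $\nu<\bar\nu$, the pair $(a,b)$ has at least $2m$ $\ell_{\nu+1}$-clashes outside $J$.

Now fix $a$, $\nu$, $J$ and the pairs $(c_j,f_j)$. Let $E$ be the set of good points at which $a\in L(x)$, all $c_j$ are near for $a$, and such sets $\mathcal B_j(x)$ exist. Choose the sign of $y^{c_j}$ so that its $f_j$-coordinate is positive. Divide $H$ into translates of the span of these $m$ vectors, with coordinates $t_j$, and divide each translate by a grid into cubes of side $\ell_\nu/2$. Within a cube, only slacks in the groups of $J$ change. They change by at most $\ell_\nu/2$, and those at the $c_j$ do not change.

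Fix a cube and $j\in J$. Let $x^1,\dots,x^\mu$ be points of $E$ in the cube whose coordinates $t_j$ increase by at least $C\tau$ at each step. Their $f_j$-coordinates then increase by at least $\tau$, so by (a) the sets $\mathcal B_j(x^1),\dots,\mathcal B_j(x^\mu)$ are disjoint.

By (b) and $\ell_\nu/2\ge\tau$, each member of these sets belongs to $L(x^\mu)$ and has there at least its former weight. By (c) and $a\in L(x^\mu)$, it is counted in $X_{\nu+1}(x^\mu)$. Since $x^\mu$ is good,

$$\mu K^{-3}\le\theta K^7\ell_\nu .$$

The projection on the $t_j$-axis of the part of $E$ in the cube thus has measure at most $2C\tau\theta K^{10}\ell_\nu$. This is the fraction $4ChK^{-2}$ of the side. As this holds for every $j\in J$, the set $E$ fills at most the fraction $(4ChK^{-2})^m$ of each cube.

On a cube meeting $E$, the slacks of $a$ at the $c_j$ lie in $[0,\tau)$. Its other slacks in the groups of $J$ are at least $-\rho$, and all remaining ones are nonnegative. By (A2), these cubes have total volume at most $Me^{C^2m\rho}(C\tau)^m\le2M(C\tau)^m$.

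There are at most $\alpha(C^2n)^m\,\#A$ choices for the data we fixed. The set in the lemma therefore has volume at most

$$2\alpha M\,(4C^4h^2K^{-2})^m\,\#A\le2\alpha n^{-3}\,\#A.$$

Q.E.D.

## IV. CONSTRUCTION OF AN UNCOVERED POINT

We use the lopsided local lemma in the following form [5], [9]. Suppose each of finitely many events $\mathcal E_a$ prescribes the values of some of a set of independent discrete random variables. Write $a\sim b$ if $\mathcal E_a$ and $\mathcal E_b$ prescribe different values for a common variable. If there are numbers $\pi_a\in[0,1)$ with

$$\Pr(\mathcal E_a)\le\pi_a\prod_{b\sim a}(1-\pi_b)\quad\text{for all }a,$$

then with positive probability none of the events occurs.

**Theorem 1:** Let the Assumption hold, let $\alpha\ge13$ be an integer, and let $n\ge n_0(C,\alpha)$. Let $\Omega$ be the set of $x\in H$ all of whose test points lie in $\bigcup_{a\in A}Q(a)$. Then

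$$\#A\ge n^{1-12/\alpha}\operatorname{vol}\Omega .$$

**Proof:** Let $x$ be a good point at which every $a\in L(x)$ has fewer than $q$ blocked groups. By section III the other points form a negligible set. Since $\theta=n^{1-12/\alpha}$, it suffices to show that $x\notin\Omega$.

For $a\in L(x)$ of positive weight, the event $x+\xi\in Q(a)$ prescribes some of the signs $\omega_j$. Drop the prescriptions in the groups that are corners of $a$ or blocked for $a$, and call the resulting larger event $\mathcal E_a$. Then

$$\Pr(\mathcal E_a)\le2^{m+q}p(a,x)\le2^{m+q}/K\le\tfrac14 .$$

Suppose $\mathcal E_a$ and $\mathcal E_b$ prescribe different values of $\omega_j$. The group $G_j$ is a corner of neither, so each has exactly one near index there, say $c$ for $a$ and $f$ for $b$. The two prescriptions are $\zeta_c\le z^a_c$ and $\zeta_f\le z^b_f$. If $c=f$, one would imply the other, so $c\ne f$.

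Thus $b$ is a guard of $f$. As $G_j$ is not blocked for $a$, the guards of $f$ weigh at most $K^{-2}$. Fewer than $K$ groups contain a near index of $a$, and so

$$\sum_{b\sim a}\Pr(\mathcal E_b)\le2^{m+q}\cdot K\cdot C\cdot K^{-2}\le\tfrac14 .$$

The local lemma applies with $\pi_a=2\Pr(\mathcal E_a)$. Some choice of signs avoids every $\mathcal E_a$, and the corresponding test point is uncovered. Q.E.D.

## V. COVERING RESULTS

For upper bounds we use the theorem of Rogers [12]: every convex body of dimension $p\ge2$ satisfies $\vartheta\le C_0\,p\ln p$, with an absolute constant $C_0$.

**Theorem 2:** For each $\eta\in(0,1)$ there is $\kappa>0$ such that, for all $r$, all $T_1,\dots,T_r\ge2$ and all $0<\varepsilon\le\eta/108$,

$$N(\varepsilon)\ge\kappa D^{1-\eta}\varepsilon^{-d}.$$

Conversely, $\limsup_{\varepsilon\to0}\varepsilon^dN(\varepsilon)\le\vartheta(\Delta)$. Here $\vartheta(\Delta)=1$ if $D=0$, and $\vartheta(\Delta)\le2C_0D\ln(2D)$ otherwise.

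**Proof:** Apply Lemma 1 with all $\varepsilon_k=\varepsilon$, and take $\alpha\ge24/\eta$. If $n<n_0$, then $D<3n_0$, and the volume bound $N(\varepsilon)\ge\varepsilon^{-d}$ suffices for small $\kappa$.

Otherwise put $n_k=\lfloor T_k/3\rfloor$. Every $x\in H$ with $x\ge\frac\tau2\mathbf 1_G$ has all its test points in the rescaled $\Delta$. Since $h=18\ln n$,

$$\operatorname{vol}\Omega\ge\varepsilon^{-d}\prod_k\Big(1-\frac{3\varepsilon\tau n_k}{2d_k}\Big)^{d_k}\ge\varepsilon^{-d}e^{-3\varepsilon h}\ge\varepsilon^{-d}n^{-\eta/2}.$$

Theorem 1 gives $N(\varepsilon)\ge n^{1-\eta}\varepsilon^{-d}$, and $n\ge D/3$.

For the converse, cover the affine hull of $\Delta$ by translates of $\varepsilon\Delta$ with density close to $\vartheta(\Delta)$. Averaging over shifts, we may arrange that $(\vartheta(\Delta)+o(1))\varepsilon^{-d}$ of them, or fewer, meet $\Delta$. Their intersections with $\Delta$ are cells of mean size at most $\varepsilon$. The factors with $T_k=2$ are segments and tile. The others have total dimension at most $2D$, so the theorem of Rogers applies to their product. Q.E.D.

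**Theorem 3:** (i) Uniformly over all products of simplices, $\vartheta(\Delta)=D^{1+o(1)}$ as $D\to\infty$.

(ii) Let $P$ be a fixed convex polytope of dimension $p\ge2$, no two facets of which are parallel. Then $\vartheta(P^r)=r^{1+o(1)}$ as $r\to\infty$.

**Proof:** Part (i) follows from Theorem 2, and the upper bound in (ii) is that of Rogers.

For the lower bound in (ii), use the slacks of the facet inequalities as coordinates, and give $P$ volume one. Translates of $P^r$ are then sets $Q(a)$. Let the facets of each factor form a group, so that $n=r$. We check the Assumption with a constant depending only on $P$.

The facet normals are pairwise linearly independent. Each facet therefore has a direction parallel to it and to no other facet, which gives (A1).

Relaxing the inequalities of $P$ by $w$ gives a subset of a homothet of $P$ of ratio $1+C'|w|$, with $C'$ depending only on $P$. Confining one or two independent slacks to intervals of lengths $\ell_i$ leaves volume at most $(1+C'|w|)^p\prod C'\ell_i$. Multiplying over the factors gives (A2).

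Fix any nonzero direction $v$, scaled as in (A3), and let the chords of $P$ in that direction have length at most $\Lambda$ in multiples of $v$. Then $P\cap(P+tv)$ retains at most the fraction $e^{-|t|/\Lambda}$ of each chord. This gives (A3).

Now take a covering of space and let $A$ consist of the translates meeting a large cube. The set $\Omega$ contains the cube apart from a boundary layer of fixed width. As the cube grows, Theorem 1 shows that the density is at least $r^{1-12/\alpha}$ for $r\ge n_0$. Since $\alpha$ is arbitrary, (ii) follows. Q.E.D.

## VI. SPECIAL CASES

We apply these results to the following program, whose optimal value is 1.

**Program (E):** Minimize $\displaystyle\sum_k\frac{d_k}d\sum_{i\in[k]}t_i$ subject to $\displaystyle\sum_{i\in[k]}t_i\ge1$ for all $k$, and $t>0$.

**1. Passy's bounds.** In the form described in [6, section VI], the reversed constraints at a node are replaced by $t\ge a$. The subprogram then has value $1-\lambda(a)$. To certify the lower bound $1-\varepsilon$, the final cells must cover $\Delta$ and have mean size at most $\varepsilon$. So at least $N(\varepsilon)$ of them are needed, however they are generated.

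**2. One-term approximations.** For $a>0$ and $\lambda_k>0$, Gochet and Smeers use the one-term constraint through the vertices of the $k$-th factor of $Q(a)$. It can be written

$$\sum_{i\in[k]}\mu_i\ln(t_i/a_i)\ge\lambda_k,\qquad\mu_i=\frac{\lambda_k}{\ln(1+\lambda_k/a_i)}.$$

Let $1-\delta_k$ be the minimum of $\sum_{[k]}t_i$ under this constraint. The subprogram has value $1-\sum d_k\delta_k/d$. The coordinatewise geometric mean of two vertices is feasible, which shows that $\delta_k\ge\lambda_k^2/4$.

The minimizer is proportional to $\mu$. Hence $1-\delta_k=Se^{Y/S}$, where $S=\sum\mu_i$ and $Y=\lambda_k-\sum\mu_i\ln(\mu_i/a_i)$. For $a$ bounded away from zero we have $\mu_i=a_i+\lambda_k/2+O(\lambda_k^2)$, and so

$$Y=1-S-\frac{\lambda_k^2}8\sum_{i\in[k]}\frac1{a_i}+O(\lambda_k^3).$$

It follows that

$$\delta_k=\varphi_k(a)\lambda_k^2+O(\lambda_k^3),\qquad\varphi_k(a)=\frac18\Big(\sum_{i\in[k]}\frac1{a_i}-(T_k-2)^2\Big)>0.\tag{2}$$

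**Theorem 4:** Let $\Gamma$ be a $d$-dimensional compact convex set in the relative interior of $\Delta$. Let $N'(\varepsilon)$ be the least number of cells covering $\Gamma$ whose one-term subprograms for (E) all have value at least $1-\varepsilon$. Put $W=\int_\Gamma\prod\varphi_k(u)^{d_k/2}du$, where $\Delta$ has measure one. Then for each $\eta\in(0,1)$, with $\kappa>0$ depending only on $\eta$,

$$\kappa D^{1-\eta}W\le\liminf_{\varepsilon\to0}\varepsilon^{d/2}N'(\varepsilon)\le\limsup_{\varepsilon\to0}\varepsilon^{d/2}N'(\varepsilon)\le\vartheta(\Delta)\,W.$$

**Proof:** Fix $\beta\in(0,1)$. Approximate $\Gamma$ from inside by finitely many small disjoint closed cubes. Admissible cells have diameter $O(\sqrt\varepsilon)$, so for small $\varepsilon$ each meets at most one cube.

By (2), the cells meeting a sufficiently small cube with centre $u$ satisfy $\sum d_k\varphi_k(u)\lambda_k^2\le(1+\beta)\varepsilon d$. By the Cauchy–Schwarz inequality they meet the condition of Lemma 1 with

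$$\varepsilon_k=\big((1+\beta)\varepsilon/\varphi_k(u)\big)^{1/2}.$$

As $\varepsilon\to0$, the set $\Omega$ contains all but a vanishing fraction of the rescaled cube. Apply Theorem 1 (or the volume bound if $n<n_0$), sum over the cubes, and refine the approximation as $\beta\to0$.

For the upper bound, approximate $\Gamma$ from outside by small cubes. Cover each, with density close to $\vartheta(\Delta)$, by translates of the cell with ratios $((1-\beta)\varepsilon/\varphi_k(u))^{1/2}$. These cells are admissible by (2). Q.E.D.

The quantity $W\varepsilon^{-d/2}$ is the count suggested by volume alone. The one-term approximation thus halves the exponent of $1/\varepsilon$ on $\Gamma$, but the factor $D^{1+o(1)}$ remains.

## VII. EXAMPLE

Take $r$ reversed constraints of three terms each, like the single one in the gravel-box problem of [6]. Then $\Delta$ is a product of $r$ triangles and $D=r$.

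One barycentric step in every constraint produces $3^r$ cells with ratios $2/3$, of total volume $(4/3)^r$ times that of $\Delta$. Covering each triangle separately in the best possible way gives density $(3/2)^r$ for small cells [7].

By Theorem 3, the best joint covering has density $r^{1+o(1)}$. The exponential loss is therefore a consequence of treating the constraints separately. A loss almost proportional to their number cannot be avoided with these cells.

## VIII. CONCLUSIONS

For coverings by small cells of the kind used by Passy and by Gochet and Smeers, the unavoidable factor over the volume bound is $D^{1+o(1)}$. Each term beyond the second in a reversed constraint contributes to $D$, whether the terms lie in one long constraint or in many short ones. The factor disappears for two-term constraints. The results place no restriction on partitions into pieces of other shapes.

The lower bounds are asymptotic, and the proof gives no useful numerical value for moderate $D$. We have not proved a bound $\kappa D$, and for a single simplex the linear bound of [13] is stronger than ours. Whether the true order is $D$, $D\ln D$ or something else is left open. So is the growth of $\vartheta(P^r)$ for general polytopes that have parallel facets but do not tile.

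## REFERENCES

[1] B. Bukh and T.-W. Chao, "Empty axis-parallel boxes", International Mathematics Research Notices (2022); arXiv:2009.05820.

[2] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II", Discrete and Computational Geometry 4 (1989), 387–421.

[3] H. S. M. Coxeter, L. Few and C. A. Rogers, "Covering space with equal spheres", Mathematika 6 (1959), 147–157.

[4] R. J. Duffin and E. L. Peterson, "Geometric programming with signomials", Journal of Optimization Theory and Applications 11 (1973), 3–35.

[5] P. Erdős and J. Spencer, "Lopsided Lovász local lemma and Latin transversals", Discrete Applied Mathematics 30 (1991), 151–154.

[6] W. Gochet and Y. Smeers, "Branch and bound methods for reversed geometric programming", Onderzoeksrapport Nr. 7507.

[7] J. Januszewski, "Covering the plane with translates of a triangle", Discrete and Computational Geometry 43 (2010), 167–178.

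[8] C. A. Rogers, Packing and Covering, Cambridge University Press, 1964 (general reference for covering densities).

[9] R. A. Moser and G. Tardos, "A constructive proof of the general Lovász local lemma", Journal of the ACM 57 (2010), article 11.

[10] OpenAI, "Translative covering densities of order n log n", preprint, 2026, github.com/openai/math.

[11] U. Passy, "Global solutions of mathematical programs with intrinsically concave functions", Journal of Optimization Theory and Applications 26 (1978), 97–115.

[12] C. A. Rogers, "A note on coverings", Mathematika 4 (1957), 1–6.

[13] "Lower bound for the translative covering density of a simplex", preprint, 2026, arXiv:2612.33109.
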